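\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exact Penalty Threshold for Exponential Convergence of Augmented Primal-dual Gradient Algorithms without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly for which parameters the augmented primal-dual gradient algorithm is guaranteed to converge globally and exponentially without convexity. The objective is $l$-smooth and $\nu$-weakly convex. On the feasible set $\{Tx=b\}$ alone, it is assumed to have a unique minimizer and to satisfy the Polyak--\L{}ojasiewicz inequality with constant $\mu$. If $\kappa$ is the smallest positive eigenvalue of $T^\top T$, then the penalty $\alpha$ works for all such objectives if and only if
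\[
\alpha\kappa>\nu,\qquad (\alpha\kappa+l-\nu)(\kappa+\alpha\kappa\mu-l\nu)>\kappa\mu .
\]
The assumption on the feasible set is necessary for exponential stability at large penalties. For convex objectives every $\alpha>0$ works, and the worst-case rate is $\min\{\mu,\alpha\kappa,\kappa/(l+\alpha\kappa)\}$ up to absolute constants. The criterion is then applied to distributed optimization.
\end{abstract}

\section{Introduction}
Primal-dual gradient dynamics converge exponentially for smooth, strongly convex objectives with linearly independent affine constraints \cite{dhingra,qu}, and tight rate bounds are known for strongly convex problems with equality constraints \cite{oj}. Strong convexity was relaxed for separable objectives in \cite{chen}. Li and Nagahara \cite[Theorem~1]{ln} proved that the augmented dynamics converge exponentially for every positive penalty if the objective is convex and smooth, the constraint matrix has full row rank, and the objective is partially strongly convex along the kernel of that matrix. Their theorem gives no explicit rate. Related results treat multi-block problems with rank-deficient constraints \cite{opj} and affine inequality constraints \cite{lzn}. All of these works assume convexity.

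The closest nonconvex results concern consensus constraints. Exponential convergence under the restricted secant inequality (RSI) is proved for a large penalty in \cite{yi-rsi}; see also \cite{cb}. Under the Polyak--\L{}ojasiewicz (PL) inequality \cite{karimi}, a discrete-time version converges linearly when both the penalty and the dual gain are large, even if the minimizer is not unique \cite{yi-pl}. These conditions on the gains are only sufficient.

In this work, we remove the convexity and rank assumptions from the theorem of \cite{ln}, replace partial strong convexity by the PL inequality on the feasible set, and find the exact set of admissible parameters. It is the Routh--Hurwitz region of a quadratic problem in two variables. Thus the analogue of Aizerman's conjecture holds for this class: if the algorithm is stable for all quadratic members, it is globally exponentially stable for all members. We also determine the worst-case rate in the setting of \cite{ln} within a factor of $20$, and show that the PL assumption cannot be weakened.

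As in \cite{ln}, the analysis uses integral quadratic constraints (IQCs). The Popov and Zames--Falb multipliers \cite{zf} and the homotopy argument \cite{mr} are classical. The new ingredient is an IQC that expresses the PL inequality through one causal and one anticausal filter, and that holds with equality on the oscillations of the worst quadratic problem.

Notation: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$, $\hat x$ is the unitary Fourier transform of $x$, and $j$ is the imaginary unit. The convex conjugate of $F$ is $F^*$. Integrals without limits are over $\mathbb R$.

\section{Preliminaries}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Tx=b,
\end{equation}
with $f$ continuously differentiable and $T\in\mathbb R^{m\times n}$. Let $K=T^\top T$, and let $P$ be the orthogonal projector onto $\ker T$.

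\begin{assumption}\label{as:smooth}
There are $l>0$ and $\nu\in[0,l]$ such that, for all $x,x'$,
\[
-\nu\|x-x'\|^2\le(\nabla f(x)-\nabla f(x'))^\top(x-x')\le l\|x-x'\|^2 .
\]
\end{assumption}
The gradient is then $l$-Lipschitz. The case $\nu=0$ is convexity, and $\nu=l$ allows every function with an $l$-Lipschitz gradient.

\begin{assumption}\label{as:T}
$T\neq0$ and $b$ lies in the range of $T$. The smallest positive eigenvalue of $K$ is $\kappa$.
\end{assumption}

\begin{assumption}\label{as:PL}
Problem \eqref{eq:problem} has a unique solution $x^*$, and there is $\mu\in(0,l]$ such that
\[
\|P\nabla f(x)\|^2\ge2\mu\,(f(x)-f(x^*))\quad\text{whenever }Tx=b .
\]
\end{assumption}

\begin{remark}
The partial strong convexity of \cite{ln} makes $f$ strongly convex on the feasible set, so it implies Assumption~\ref{as:PL}. The latter concerns feasible points only and does not imply convexity even there. If $\ker T=\{0\}$, it holds with $\mu=l$.
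\end{remark}

Since $P\nabla f(x^*)=0$, the assumptions are preserved when $f$ is replaced by $x\mapsto f(x^*+x)-f(x^*)-\nabla f(x^*)^\top x$ and $b$ by $0$. In the lemmas and proofs we therefore take
\begin{equation}\label{eq:normal}
x^*=0,\qquad b=0,\qquad f(0)=0,\qquad\nabla f(0)=0 .
\end{equation}
We write $\varphi$ for the restriction of $f$ to $\ker T$, and put
\[
M=l+\nu,\qquad c=\sqrt{(l-\mu)(\nu+\mu)} .
\]
The next lemma bounds the gap between the upper and lower Moreau envelopes of $\varphi$. Its first assertion and the gradient-curve argument are well known \cite{karimi}.

\begin{lemma}\label{lem:PL}
Under Assumptions~\ref{as:smooth}--\ref{as:PL}, $\varphi(q)\ge\frac\mu2\|q\|^2$ for all $q\in\ker T$. If $\nu>0$ and $\mu<l$, then for each $q\in\ker T$ there are $y_\pm\in\ker T$ with
\begin{equation}\label{eq:gap}
\Big(\varphi(y_+)-\frac l2\|y_+-q\|^2\Big)-\Big(\varphi(y_-)+\frac\nu2\|y_--q\|^2\Big)\ge\frac{M\mu^2}{2c^2}\|q\|^2 .
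\end{equation}
\end{lemma}
\begin{proof}
For $q=0$ take $y_\pm=0$. Otherwise, solve $\dot y=\nabla\varphi(y)$, $y(0)=q$, for $t\in\mathbb R$. The solution never reaches the equilibrium $0$, so $r=\sqrt{2\varphi(y)/\mu}$ is positive. The PL inequality gives
\[
\dot r=\frac{\|\nabla\varphi(y)\|^2}{\mu r}\ge\|\dot y\|\ge\mu r .
\]
Hence $r$ increases from $0$ to $\infty$, and $\|y(t)-q\|\le|r(t)-r(0)|$. As $t\to-\infty$, the curve has finite length and tends to a zero of $\varphi$, which must be $0$. Thus $\|q\|\le r(0)$, which is the first assertion.

For every $\gamma>0$, the curve also contains a point $y$ with $\varphi(y)=\gamma^2\varphi(q)$ and $\|y-q\|^2\le2(\gamma-1)^2\varphi(q)/\mu$. Let $y_\pm$ correspond to $\gamma_+=l/(l-\mu)$ and $\gamma_-=\nu/(\nu+\mu)$. The first bracket in \eqref{eq:gap} is at least $\gamma_+\varphi(q)$, and the second is at most $\gamma_-\varphi(q)$. Finally, $\gamma_+-\gamma_-=M\mu/c^2$.
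\end{proof}

\section{The Augmented Primal-dual Algorithm}
For a penalty $\alpha>0$, the algorithm is
\begin{equation}\label{eq:alg}
\dot x=-\nabla f(x)-T^\top\lambda-\alpha T^\top(Tx-b),\qquad\dot\lambda=Tx-b .
\end{equation}
Let $(x^*,\lambda^*)$ be a Karush--Kuhn--Tucker (KKT) pair. The multiplier need not be unique, so we measure the error by $z=(x-x^*,w)$, where $w=T^\top(\lambda-\lambda^*)$.

\begin{definition}
The algorithm is globally exponentially stable (GES) at $x^*$, with rate $\rho>0$, if there is $C$ such that every solution satisfies $\|z(t)\|\le Ce^{-\rho t}\|z(0)\|$ for $t\ge0$.
\end{definition}

Since $\dot\lambda$ lies in the range of $T$, this implies that $\lambda(t)$ converges at the same rate to the multiplier nearest to $\lambda(0)$. Under \eqref{eq:normal}, the error system is
\begin{equation}\label{eq:err}
\dot x=-\nabla f(x)-\alpha Kx-w,\qquad\dot w=Kx,\qquad Pw=0 .
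\end{equation}
We write $q=Px$ and $p=x-q$. Coordinates $x_i$ refer to an orthonormal eigenbasis of $K$, with eigenvalues $k_i\in\{0\}\cup[\kappa,\infty)$. Set
\[
a=\alpha\kappa,\qquad S=a+l-\nu .
\]
The stability condition of this paper is
\begin{equation}\label{eq:cond}
a>\nu\qquad\text{and}\qquad S\,(\kappa+a\mu-l\nu)>\kappa\mu .
\end{equation}
For $a>\nu$, the second inequality is the Routh--Hurwitz criterion for
\begin{equation}\label{eq:cubic}
\begin{aligned}
\chi(s)&=\big(s^2+(S-\mu)s+\kappa\big)(s+\mu)-c^2s\\
&=s^3+Ss^2+(\kappa+a\mu-l\nu)s+\kappa\mu .
\end{aligned}
\end{equation}
Quadratic objectives show that the condition is necessary.

\begin{lemma}\label{lem:quad}
Let Assumption~\ref{as:T} hold with $\ker T\ne\{0\}$, and let $0\le\nu\le l$ and $0<\mu\le l$. If \eqref{eq:cond} fails, there are a quadratic $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:PL} and a solution of \eqref{eq:alg} with $x(t)\not\to x^*$.
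\end{lemma}
\begin{proof}
Choose unit vectors with $Ke_1=\kappa e_1$ and $Ke_2=0$. Let $f(x)=\frac12x^\top Hx$, where $H=\mu I$ on $\{e_1,e_2\}^\perp$ and, in the basis $e_1,e_2$,
\begin{equation}\label{eq:H}
H=\begin{bmatrix}-\nu&0\\0&\mu\end{bmatrix}\ \text{ if }a\le\nu,\qquad
H=\begin{bmatrix}l-\nu-\mu&c\\c&\mu\end{bmatrix}\ \text{ if }a>\nu .
\end{equation}
The second matrix has eigenvalues $l$ and $-\nu$. In both cases $\varphi(q)=\frac\mu2\|q\|^2$, so the assumptions hold. The subsystem in $(x_1,x_2,w_1)$ has characteristic polynomial $(s^2+(a-\nu)s+\kappa)(s+\mu)$ or $\chi(s)$, respectively. It has a root $s\neq0$ with $\operatorname{Re}s\ge0$. The corresponding eigenvector has a nonzero $x$-component because $sw_1=\kappa x_1$.
\end{proof}

\section{Exact Stability Region by IQC}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:PL} and condition \eqref{eq:cond}, algorithm \eqref{eq:alg} is GES at $x^*$, with constants $C,\rho$ depending only on $l,\nu,\mu,\alpha,T$.

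Consequently, for each $T,b$ satisfying Assumption~\ref{as:T} with $\ker T\neq\{0\}$, the algorithm is GES for all $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:PL} with given constants $l,\nu,\mu$ if and only if \eqref{eq:cond} holds. Equivalently,
\begin{equation}\label{eq:threshold}
\alpha\kappa>\max\Big\{\nu,\ \tfrac12\Big(X-l+\nu+\sqrt{(X+l-\nu)^2+4\kappa}\Big)\Big\},\qquad X=\frac{l\nu-\kappa}{\mu}.
\end{equation}
\end{theorem}

For $\nu=0$, condition \eqref{eq:cond} holds for every $\alpha>0$, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{ln}.

We first prove the frequency-domain inequality that will be needed. For $\tau>0$ and $k\ge0$, define
\begin{gather*}
d(k)=\alpha k(\alpha k+l-\nu)-k,\qquad E_h(\tau,k)=\frac{\tau(\alpha k+h)^2+(\tau-k)^2}{\tau+h^2},\\
\psi_1=d(k)-l\nu+\frac{k^2}\tau,\qquad
\psi_2=\frac{\tau d(k)+k(k-l\nu)}{\tau+\nu^2},\qquad
\psi_3=E_l+E_{-\nu}+2(k-\tau).
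\end{gather*}
With $\tau=\omega^2$ and $Z=\alpha k+j(\omega-k/\omega)$, expansion gives
\begin{equation}\label{eq:symbols}
\begin{gathered}
\psi_1=\operatorname{Re}\big[(Z+l)(\bar Z-\nu)\big]+k-\tau,\qquad
E_h=\frac{\tau|Z+h|^2}{|j\omega+h|^2},\\
\psi_2=\operatorname{Re}\Big[\frac{j\omega}{j\omega+\nu}(Z+l)(\bar Z-\nu)\Big]+k-\tau .
\end{gathered}
\end{equation}
At $k=0$ we have $\psi_1=-l\nu$ and $\psi_2=\psi_3=0$.

\begin{lemma}\label{lem:freq}
Suppose that $0<\nu\le l$, $0<\mu<l$, $a>\nu$, and $S(\kappa+a\mu-l\nu)=\kappa\mu$. Let $\beta_1=M^2\mu^2/(c^2l\nu)$. There is $\beta_2\ge0$ such that
\[
\Pi(\tau,k):=\beta_1\psi_1+\beta_2\psi_2+\psi_3\ge M^2\qquad\text{for all }\tau>0,\ k\ge\kappa .
\]
\end{lemma}
\begin{proof}
For fixed $\tau$ and any $\beta_2\ge0$, the function $\Pi-M^2$ is a quadratic polynomial in $k$ with positive leading coefficient and negative constant term. Hence $(\Pi-M^2)/k$ is increasing, and it suffices to treat $k=\kappa$.

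Put $\tau_0=\kappa\mu/S=\kappa+a\mu-l\nu$. Since $S>l>\mu$, we have $\tau_0<\kappa$, and so $a\mu<l\nu$. Moreover,
\[
\kappa(S-\mu)=S(l\nu-a\mu)<Sa(S-\mu),
\]
so $d(\kappa)=aS-\kappa>0$. Also $\tau_0d(\kappa)=\kappa(a\mu-\tau_0)=\kappa(l\nu-\kappa)$. It follows that
\begin{equation}\label{eq:psi2}
\kappa<l\nu<la,\qquad(\tau+\nu^2)\psi_2=d(\kappa)(\tau-\tau_0).
\end{equation}
We show that $\Psi(\tau)=(\tau+\nu^2)(\beta_1\psi_1+\psi_3-M^2)$ is convex, with $\Psi(\tau_0)=0$ and $\Psi'(\tau_0)\le0$.

\emph{Convexity.} Division gives $E_h=\tau+\text{const}+R_h/(\tau+h^2)$, where $R_h=(h^2+\kappa)^2-h^2(a+h)^2$. By \eqref{eq:psi2}, $R_l<0$. Up to an affine function, $\Psi$ equals
\[
\frac{\beta_1\kappa^2\nu^2}{\tau}+\frac{R_l(\nu^2-l^2)}{\tau+l^2},
\]
which is convex on $\tau>0$.

\emph{Value at $\tau_0$.} Here $\chi(s)=(s+S)(s^2+\tau_0)$. At $s=j\omega=j\sqrt{\tau_0}$, equation \eqref{eq:cubic} gives $Z+l-\nu-\mu=c^2/(s+\mu)$. Rearranging, and taking imaginary parts, we get
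\[
Z+l=\frac{(\nu+\mu)(s+l)}{s+\mu},\qquad Z-\nu=\frac{(l-\mu)(\nu-s)}{s+\mu},\qquad\kappa-\tau_0=\frac{c^2\tau_0}{\tau_0+\mu^2}.
\]
By \eqref{eq:symbols}, $\psi_1=c^2l\nu/(\tau_0+\mu^2)$ and $\psi_3=M^2\tau_0/(\tau_0+\mu^2)$. Thus $\Psi(\tau_0)=0$.

\emph{Slope at $\tau_0$.} Since $\tau_0<\kappa$ and $E_h\ge0$, we have $\partial_\tau E_h\le(a+h)^2/h^2$ at $\tau_0$. Therefore, at $\tau_0$,
\begin{equation}\label{eq:slope}
\partial_\tau(\beta_1\psi_1+\psi_3)\le-\frac{M^2}{c^2}\frac{S^2}{l\nu}+\Big(\frac{(a+l)^2}{l^2}-2\Big)+\frac{(a-\nu)^2}{\nu^2}.
\end{equation}
The middle term is at most $2S^2/(l\nu)$, because $(a+l)^2=(S+\nu)^2\le2S^2+2l^2$. Next, $(a-\nu)\mu\le\nu(l-\mu)$ implies both
\[
(a-\nu)(\nu+\mu)\le\nu S\qquad\text{and}\qquad(a-\nu)l\le(l-\mu)S .
\]
Their product bounds the last term of \eqref{eq:slope} by $\frac{l-\mu}{\nu+\mu}\frac{S^2}{l\nu}$. As $M^2/c^2=2+\frac{l-\mu}{\nu+\mu}+\frac{\nu+\mu}{l-\mu}$, we obtain $\Psi'(\tau_0)\le0$.

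Take $\beta_2=-\Psi'(\tau_0)/d(\kappa)$. Then
$(\tau+\nu^2)(\Pi-M^2)=\Psi(\tau)-\Psi'(\tau_0)(\tau-\tau_0)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Lemma~\ref{lem:quad}. The form \eqref{eq:threshold} follows by writing the second inequality of \eqref{eq:cond} as $(a+l-\nu)(a-X)>\kappa$. We prove sufficiency in four steps. Constants denoted by $C$ depend only on $l,\nu,\mu,\alpha,T$.

\medskip\noindent\textbf{Step 1}: reduction to the boundary of the region.

Choose $\varepsilon>0$ such that \eqref{eq:cond} holds for $(l+\varepsilon,\nu+\varepsilon)$, and put $\nu'=\nu+\varepsilon$. The expression $(a+l'-\nu')(\kappa+a\mu-l'\nu')$ tends to $-\infty$ as $l'\to\infty$, so it equals $\kappa\mu$ for some $l'>l+\varepsilon$. Rename $(l',\nu')$ as $(l,\nu)$, and redefine $M,c,S$ accordingly. Lemmas~\ref{lem:PL} and~\ref{lem:freq} now apply, and
\[
F_+=\tfrac l2\|\cdot\|^2-f,\qquad F_-=\tfrac\nu2\|\cdot\|^2+f
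\]
are $\varepsilon$-strongly convex with $(M-\varepsilon)$-Lipschitz gradients. Their conjugates are differentiable and $1/M$-strongly convex. Hence the functions
\[
G_\pm=F_\pm^*-\frac{\|\cdot\|^2}{2M}
\]
are convex, and \eqref{eq:normal} gives $0\le G_\pm\le\|\cdot\|^2/(2\varepsilon)$. For $u=\nabla F_+(x)$ and $v=\nabla F_-(x)$, we have $u+v=Mx$ and
\begin{equation}\label{eq:pointwise}
G_+(u)+G_-(v)=\frac{u^\top v}M,\qquad\nabla G_+(u)=\frac vM,\qquad u^\top v\ge\varepsilon^2\|x\|^2 .
\end{equation}
The two identities follow from Fenchel's equality and $\nabla F_+^*(u)=x$. The inequality follows from $(u-\varepsilon x)^\top(v-\varepsilon x)\ge0$, which is co-coercivity for $F_--\frac\varepsilon2\|\cdot\|^2$.

\medskip\noindent\textbf{Step 2}: four IQCs.

In Steps 2 and 3, let $z=(x,w)$ be a solution of \eqref{eq:err} that decays exponentially. Extend it to $t<0$ by
\[
q(t)=e^tq(0),\qquad w(t)=e^t\big(w(0)+t(Kp(0)-w(0))\big),\qquad p(t)=K^\dagger\dot w(t),
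\]
where $K^\dagger$ is the pseudoinverse. Then $x,w\in H^1(\mathbb R)$ and $\dot w=Kx$ on $\mathbb R$. On the whole line, define
\begin{gather*}
g=-\dot x-\alpha Kx-w,\qquad u=lx-g,\qquad v=\nu x+g,\\
\xi(t)=\int_0^\infty le^{-lr}u(t-r)\,dr,\qquad
\eta(t)=\int_0^\infty\nu e^{-\nu r}u(t-r)\,dr,\\
\zeta(t)=\int_0^\infty\nu e^{-\nu r}v(t+r)\,dr .
\end{gather*}
For $t>0$ we have $g=\nabla f(x)$, so \eqref{eq:pointwise} holds. On $(-\infty,0)$, the signals $x,\dot x,g,u,v,\eta$ have $L^2$ norms at most $C\|z(0)\|$. Write $Y\lesssim Y'$ for $Y\le Y'+C\|z(0)\|^2$. The three kernels are probability densities, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int G_+(\xi)\le\int G_+(u),\qquad\int G_+(\eta)\le\int G_+(u),\qquad\int G_-(\zeta)\le\int G_-(v).
\end{equation}
We have $\int_0^\infty g^\top\dot x=-f(x(0))$. By convexity, $v^\top(u-\eta)\ge M(G_+(u)-G_+(\eta))$ for $t>0$. Together with \eqref{eq:pointwise} and \eqref{eq:jensen}, this gives the Popov, sector and Zames--Falb constraints
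\begin{align}
\int g^\top\dot x&\lesssim0,\label{eq:Q0}\\
\varepsilon^2\|x\|_2^2-\int u^\top v&\lesssim0,\label{eq:Q1}\\
-\int v^\top(u-\eta)&\lesssim0.\label{eq:Q2}
\end{align}

The fourth constraint uses Assumption~\ref{as:PL}. Since $Pu=lq+\dot q$ and $Pv=\nu q-\dot q$, integration by parts gives $P\xi=lq$ and $P\zeta=\nu q$. For any $y_\pm\in\ker T$, the definition of the conjugate therefore yields
\begin{align*}
F_+^*(\xi)&\ge\tfrac l2\|q\|^2+\varphi(y_+)-\tfrac l2\|y_+-q\|^2,\\
F_-^*(\zeta)&\ge\tfrac\nu2\|q\|^2-\varphi(y_-)-\tfrac\nu2\|y_--q\|^2 .
\end{align*}
Add these inequalities, apply Lemma~\ref{lem:PL}, and multiply by $2M$. At every time,
\[
2M\big(G_+(\xi)+G_-(\zeta)\big)+\|\xi\|^2+\|\zeta\|^2\ge(M^2+\beta_1l\nu)\|q\|^2 .
\]
On the other hand, \eqref{eq:jensen} and \eqref{eq:pointwise} give
\[
2M\int\big(G_+(\xi)+G_-(\zeta)\big)\lesssim2\int u^\top v=M^2\|x\|_2^2-\|u\|_2^2-\|v\|_2^2 .
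\]
Consequently,
\begin{equation}\label{eq:Q3}
\big(\|u\|_2^2-\|\xi\|_2^2\big)+\big(\|v\|_2^2-\|\zeta\|_2^2\big)+\beta_1l\nu\|q\|_2^2-M^2\|p\|_2^2\lesssim0 .
\end{equation}

\medskip\noindent\textbf{Step 3}: a uniform integral bound.

In coordinate $i$, take $k=k_i$ in the definition of $Z$. Then
\[
\hat g_i=-Z\hat x_i,\qquad\hat u_i=(Z+l)\hat x_i,\qquad\hat v_i=-(Z-\nu)\hat x_i .
\]
The filters defining $\xi,\eta,\zeta$ have transfer functions $l/(l+j\omega)$, $\nu/(\nu+j\omega)$ and $\nu/(\nu-j\omega)$. The form $\int g^\top\dot x$ has symbol $k_i-\omega^2$.

Add \eqref{eq:Q0}, \eqref{eq:Q1}, \eqref{eq:Q2} and \eqref{eq:Q3} with weights $\beta_1+\beta_2+2$, $\beta_1$, $\beta_2$ and $1$. By Plancherel's theorem and \eqref{eq:symbols},
\[
\beta_1\varepsilon^2\|x\|_2^2+\sum_i\int\Pi(\omega^2,k_i)|\hat x_i|^2\,d\omega+\beta_1l\nu\|q\|_2^2-M^2\|p\|_2^2\lesssim0 .
\]
The integrals converge because $x,\dot x,w\in L^2$. If $k_i=0$, then $\Pi=-\beta_1l\nu$. If $k_i>0$, then $\Pi\ge M^2$ by Lemma~\ref{lem:freq}. Hence $\|x\|_2^2\le C\|z(0)\|^2$.

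The pair $(p,w)$ solves a linear system whose modes have the Hurwitz polynomials $s^2+\alpha k_is+k_i$, $k_i>0$, and whose input has norm at most $l\|x\|$. Therefore
\begin{equation}\label{eq:L2}
\int_0^\infty\|z\|^2\le C_0\|z(0)\|^2,
\end{equation}
with $C_0$ independent of $f$ and of the solution.

We turn this into a pointwise bound by Datko's argument \cite{datko}. Let $\Lambda$ be a Lipschitz constant of the vector field in \eqref{eq:err}, common to all admissible $f$, and put $J(t)=\int_t^\infty\|z\|^2$. Applying \eqref{eq:L2} from time $t$ gives $J\le-C_0\dot J$. Integrating $\frac d{dt}\|z\|^2\ge-2\Lambda\|z\|^2$ gives $\|z(t)\|^2\le2\Lambda J(t)$. Thus every exponentially decaying solution satisfies
\begin{equation}\label{eq:uniform}
\|z(t)\|^2\le2\Lambda C_0e^{-t/C_0}\|z(0)\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 4}: homotopy.

For $\theta\in[0,1]$, let $f_\theta(x)=\theta f(x)+(1-\theta)f(Px)$. All these functions restrict to $\varphi$ on $\ker T$, and they satisfy \eqref{eq:normal} and the assumptions with the original constants. For $\theta=0$, the system splits into a stable linear system in $(p,w)$ and the flow $\dot q=-\nabla\varphi(q)$. Along the latter,
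\[
\tfrac\mu2\|q(t)\|^2\le\varphi(q(t))\le e^{-2\mu t}\tfrac l2\|q(0)\|^2 ,
\]
so the system for $f_0$ is GES.

Choose $t_1>0$ with $2\Lambda C_0e^{-t_1/C_0}\le1/16$. If the system for $f_\theta$ is GES, then \eqref{eq:uniform} gives $\|z_\theta(t_1)\|\le\frac14\|z(0)\|$ for every initial state. Since $\|\nabla f_{\theta'}(x)-\nabla f_\theta(x)\|\le2l|\theta'-\theta|\|x\|$, Gr\"onwall's inequality gives
\[
\|z_{\theta'}(t_1)-z_\theta(t_1)\|\le C|\theta'-\theta|\,\|z(0)\| .
\]
For $|\theta'-\theta|\le1/(4C)$, the time-$t_1$ map for $f_{\theta'}$ thus reduces the norm of every state by at least half, and that system is GES. Finitely many such steps reach $\theta=1$, where \eqref{eq:uniform} is the asserted estimate.
\end{proof}

\begin{remark}
The augmented Lagrangian need not be convex in $x$, or even bounded below. For the second matrix in \eqref{eq:H}, its Hessian block has determinant $a\mu-l\nu$, which \eqref{eq:cond} allows to be negative. Uniqueness of the minimizer cannot be dropped when $\kappa<l\nu$. Indeed, the same construction with $0$ in place of $\mu$ has $\varphi\equiv0$, which satisfies every PL inequality, while $s(s^2+Ss+\kappa-l\nu)$ has a positive root for every $\alpha$.
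\end{remark}

\begin{remark}\label{rem:RSI}
Theorem~\ref{thm:main} also holds, with the same $\mu$, if the PL inequality is replaced by the RSI $\nabla\varphi(q)^\top q\ge\mu\|q\|^2$. Integration along a ray gives $\varphi(\gamma_+q)-\varphi(\gamma_-q)\ge\frac\mu2(\gamma_+^2-\gamma_-^2)\|q\|^2$, so \eqref{eq:gap} holds with $y_\pm=\gamma_\pm q$. In Step 4, the gradient flow satisfies $\|q(t)\|\le e^{-\mu t}\|q(0)\|$. The PL inequality is used nowhere else.
\end{remark}

\subsection{The rate for convex objectives}
The rate in Theorem~\ref{thm:main} is uniform over the class, but we have not optimized it. In the convex case its order can be determined. The proof uses an energy that combines a kinetic term with the Lagrangian, an idea found in \cite{seung}.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:PL} hold with $\nu=0$, let $\alpha>0$, and put
\[
\bar\rho=\min\Big\{\mu,\ \alpha\kappa,\ \frac{\kappa}{l+\alpha\kappa}\Big\}.
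\]
Then \eqref{eq:alg} is GES with rate $\bar\rho/10$. If $\ker T\ne\{0\}$, there is a quadratic objective with Hessian $\mu P\preceq H\preceq lI$ for which no rate exceeds $2\bar\rho$.
\end{theorem}
\begin{proof}
Let $g=\nabla f(x)$, $a_i=\alpha k_i$ and $h_i=a_i+l/2$. The signal $g$ is locally Lipschitz, and co-coercivity gives $\|\dot g\|^2\le l\dot g^\top\dot x$ almost everywhere. Substituting $-\dot g_i=\ddot x_i+a_i\dot x_i+k_ix_i$, we get
\begin{equation}\label{eq:energy}
\sum_i\Big[(\ddot x_i+k_ix_i)^2+a_i(a_i+l)\dot x_i^2+h_i\frac d{dt}(\dot x_i^2+k_ix_i^2)\Big]\le0 .
\end{equation}
Let $\gamma=\frac12\min\{\kappa,a(a+l)\}$, and let $\sum'$ run over the indices with $k_i>0$. For these indices put $r_i=k_i/\kappa\ge1$ and $\eta_i=\gamma(1+r_i)/2$. Then
\begin{equation}\label{eq:consts}
\eta_i\le\gamma r_i\le\tfrac12\min\{k_i,a_i(a_i+l)\}\le\tfrac12h_i\sqrt{k_i},
\end{equation}
and completing a square gives
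\[
(\ddot x_i+k_ix_i)^2\ge2\eta_i\Big(\frac d{dt}(x_i\dot x_i)-\dot x_i^2+k_ix_i^2\Big)-\eta_i^2x_i^2 .
\]
Put $W=f(x)-g^\top p$. By \eqref{eq:err}, the augmented Lagrangian is
\[
f(x)+w^\top x+\tfrac\alpha2x^\top Kx=W-{\sum}'\big(x_i\dot x_i+\tfrac{a_i}2x_i^2\big),
\]
and its time derivative is $-\|\dot x\|^2+x^\top Kx$. Add $\gamma$ times this derivative identity to \eqref{eq:energy} and use \eqref{eq:consts}. The result is $\dot V\le-\gamma D$, where
\begin{align*}
V&=\tfrac l2\|\dot q\|^2+\gamma W+{\sum}'\big[h_i(\dot x_i^2+k_ix_i^2)+\gamma r_ix_i\dot x_i-\tfrac{\gamma a_i}2x_i^2\big],\\
D&=\|\dot q\|^2+{\sum}'r_i\big(\dot x_i^2+\tfrac12k_ix_i^2\big).
\end{align*}

Smoothness and Lemma~\ref{lem:PL} give $W\ge\frac\mu2\|q\|^2-\frac l2\|p\|^2$. Convexity gives $W\le g^\top q\le\frac1\mu\|\dot q\|^2+\frac\mu4\|q\|^2$. Together, these imply $W\le\frac2\mu\|\dot q\|^2+\frac l2\|p\|^2$. By \eqref{eq:consts}, we also have $|\gamma r_ix_i\dot x_i|\le\frac14h_i(\dot x_i^2+k_ix_i^2)$ and $\gamma\le k_i/2$. Hence
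\begin{align*}
V&\ge\tfrac l2\|\dot q\|^2+\tfrac{\gamma\mu}2\|q\|^2+\tfrac14{\sum}'h_i(\dot x_i^2+k_ix_i^2),\\
V&\le\Big(\frac l2+\frac{2\gamma}\mu\Big)\|\dot q\|^2+\frac52(a+l){\sum}'r_i\big(\dot x_i^2+\tfrac12k_ix_i^2\big)\le\frac{5\gamma}{\bar\rho}D,
\end{align*}
where the last step uses $2\gamma\ge\bar\rho(a+l)$ and $\mu\ge\bar\rho$. Since $w=-\dot x-g-\alpha Kx$, the function $V$ lies between two positive multiples of $\|z\|^2$. The inequality $\dot V\le-\bar\rho V/5$ proves the first claim.

For the second, use the construction of Lemma~\ref{lem:quad} with the block $\operatorname{diag}(h,\mu)$, $h\in\{0,l\}$. The characteristic polynomial is $(s+\mu)(s^2+(a+h)s+\kappa)$. Besides $-\mu$, it has a root with real part at least $-a/2$ if $h=0$, and at least $-2\kappa/(a+l)$ if $h=l$.
\end{proof}

The rate does not involve the largest singular value of $T$. The choice $\alpha=\kappa^{-1/2}$ maximizes $\bar\rho$ within a factor of $2$, without knowledge of $l$ or $\mu$.

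\subsection{Necessity of the PL inequality}
\begin{theorem}\label{thm:nec}
Let Assumptions~\ref{as:smooth} and~\ref{as:T} hold, and let $(x^*,\lambda^*)$ be a KKT pair. Algorithm \eqref{eq:alg} is GES at $x^*$ for all sufficiently large $\alpha$ if and only if Assumption~\ref{as:PL} holds at $x^*$ for some $\mu$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For the converse, fix a penalty for which the system is GES, and choose $t_1$ such that $\|z(t_1)\|\le\frac12\|z(0)\|$ for all solutions. If $\Lambda$ is a Lipschitz constant of the vector field, then
\[
\tfrac12\|z(0)\|\le\|z(t_1)-z(0)\|\le t_1e^{\Lambda t_1}\|\dot z(0)\| .
\]
For $q\in\ker T$, the initial state $(q,-(I-P)\nabla f(q))$ has $\dot z(0)=(-\nabla\varphi(q),0)$. Hence there is $\delta\in(0,l]$ with $\|\nabla\varphi(q)\|\ge\delta\|q\|$ on $\ker T$.

For any penalty, solutions satisfy $\|\dot q+\nabla\varphi(q)\|\le l\|p\|$ and $\|\dot p+w+\alpha Kp\|\le l\|x\|$. Squaring these bounds gives
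\[
2\frac d{dt}\varphi(q)\le l^2\|p\|^2-\delta^2\|q\|^2,\qquad
\alpha\frac d{dt}\big(p^\top Kp+\|w\|^2\big)\le l^2\|x\|^2-\alpha^2\kappa^2\|p\|^2 .
\]
Thus $U=2\varphi(q)+\alpha\delta^2l^{-2}(p^\top Kp+\|w\|^2)$ is nonincreasing when $\alpha$ is large. It tends to $0$ by stability, so starting from $p=w=0$ shows that $\varphi\ge0$. The origin is therefore a minimizer, and it is the only critical point of $\varphi$. Finally,
\[
\varphi(q)\le\frac l2\|q\|^2\le\frac l{2\delta^2}\|\nabla\varphi(q)\|^2,
\]
which is the PL inequality with $\mu=\delta^2/l$.
\end{proof}

\section{Applications to Distributed Optimization}
Suppose that $N\ge2$ agents minimize $\bar f=\frac1N\sum_if_i$ over a connected undirected graph. Let $L$ be its Laplacian, $\sigma$ the smallest positive eigenvalue of $L$, and $\mathbf L=L\otimes I_n$. In this section $x_i\in\mathbb R^n$ is the state of agent $i$, and $f(x)=\sum_if_i(x_i)$. For gains $k_P,k_I>0$, consider the proportional-integral algorithm studied in \cite{yi-rsi},
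\begin{equation}\label{eq:PI}
\dot x=-\nabla f(x)-k_P\mathbf Lx-w,\qquad\dot w=k_I\mathbf Lx,\qquad\textstyle\sum_iw_i(0)=0 .
\end{equation}

\begin{corollary}\label{cor}
Let each $f_i$ satisfy Assumption~\ref{as:smooth}. Let $\bar f$ have a unique minimizer and satisfy the PL inequality or the RSI with constant $\mu$. If
\[
k_P\sigma>\nu,\qquad(k_P\sigma+l-\nu)(k_I\sigma+k_P\sigma\mu-l\nu)>k_I\sigma\mu,
\]
then every $x_i(t)$ in \eqref{eq:PI} converges exponentially to the minimizer.
\end{corollary}
\begin{proof}
System \eqref{eq:PI} is \eqref{eq:alg} with $T=(k_I\mathbf L)^{1/2}$, $b=0$, $\alpha=k_P/k_I$ and $w=T^\top\lambda$. Thus $\kappa=k_I\sigma$ and $a=k_P\sigma$. On $\ker T$ we have $f(\mathbf 1\otimes y)=N\bar f(y)$ and $P\nabla f(\mathbf 1\otimes y)=\mathbf 1\otimes\nabla\bar f(y)$, so the constant $\mu$ is preserved. Apply Theorem~\ref{thm:main} or Remark~\ref{rem:RSI}.
\end{proof}

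In particular, $k_P\sigma>l\nu/\mu$ suffices for every $k_I>0$. In our normalization, \cite[Theorem~1]{yi-rsi} requires the RSI and $k_P\sigma>2l^2/\mu+l$.

\begin{remark}
Take two agents joined by an edge of unit weight, with $f_1(y)=\frac52y^2$ and $f_2(y)=-\frac32y^2$. This is the second example in \eqref{eq:H} with $(l,\nu,\mu)=(5,3,1)$, so Corollary~\ref{cor} is sharp for it. For $k_P=1$ and $k_I=2$, the pair $x=e^t(1,3)$, $w=e^t(-4,4)$ solves \eqref{eq:PI}, although $f_1+f_2$ is strongly convex. Since $L^2=2L$, this is also a trajectory of the distributed algorithm of \cite{ln} with unit penalty and $w=L\lambda$. The RSI statement in \cite[Corollary~2]{ln} therefore needs a restriction on the penalty when the local costs are nonconvex.
\end{remark}

\section{Conclusion}
For smooth objectives with a unique constrained minimizer and a PL inequality on the feasible set, the two inequalities \eqref{eq:cond} describe exactly when global exponential convergence of the augmented primal-dual gradient algorithm is guaranteed. Neither convexity nor a rank condition is needed. For convex objectives, the worst-case rate lies between $\bar\rho/10$ and $2\bar\rho$. The exact worst-case rate inside the stability region is not determined here.

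\end{document}
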